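\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{On the dependence of linear relaxation based robustness certificates on the attack radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear relaxation based certifiers are commonly run inside a bisection over the attack radius, on the premise that larger radii are harder to certify. We determine how far this premise can fail for Tang's IBP-Lin family with the parallelogram relaxation, which interpolates between interval bound propagation (IBP) and Fast-Lin. One early back-substitution step already lets the approximation error, as a function of the radius, simulate an arbitrary ReLU network. Consequently, the largest radius certified by Fast-Lin is NP-hard to approximate within a factor $2^N$ on networks with $N$ neurons, whereas for the CROWN-IBP schedule it is computable in polynomial time. The deciding parameter is the number of layers that follow the first back-substitution. We also show that the defect has no cheap repair. Even with one hidden layer, a certifier that is monotone in the input box and at least as tight as Fast-Lin must solve linear programming. It needs linearly many matrix-vector products where Fast-Lin needs three.
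\end{abstract}

\section{Introduction}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be an $m$-layer ReLU network whose output is the margin between two classes. It is robust at a test point $x_0$ with radius $\epsilon$ if
\[
\min_{\|x-x_0\|_\infty\le\epsilon} f(x)>0 .
\]
A certification method computes a lower bound $\LB(\epsilon)$ on this minimum and certifies $\epsilon$ when $\LB(\epsilon)>0$. The quantity one wants to report is the largest radius that the method certifies. It is usually sought by bisection, as in Fast-Lin \cite[Algorithm 1]{weng}.

Tang \cite{tang} analyzed the tightness of such methods through a meta-algorithm, IBP-Lin. A schedule specifies at which layers interval bounds are refined by a back-substitution routine, LinApprox, and how far back it goes. Two findings of that work are our starting point. First, the expected error of a single neuron at a Gaussian test point is bounded below by a quantity that grows with $\epsilon$ \cite[Proposition 3.2]{tang}. Second, substituting back through more layers can give a worse bound \cite[Proposition 3.5]{tang}. To guard against such losses, IBP-Lin intersects each refined interval with the unrefined one.

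We ask how far these statements can be taken. Does the error at a test point obey any law of growth in the radius? Can some inexpensive safeguard ensure that an easier instance never receives a worse certificate? The answer to both questions is no.

\subsection{Related Works}
\paragraph{Linear relaxations and IBP}
The parallelogram relaxation is used in \cite{weng,wong,singh}. CROWN-IBP \cite{zhang} runs IBP \cite{gowal} and back-substitutes only at the output. The slopes of a linear relaxation are dual variables of the triangle linear program (LP) \cite{wong,salman}, a fact that underlies Proposition~\ref{prop:repair}. IBP bounds are monotone in the radius, which Nurlanov et al.\ \cite{nurlanov} use to compute certified radii.

\paragraph{Hardness of certification}
Exact verification is intractable \cite{katz}, and the true $\ell_1$ robustness radius is NP-hard to approximate within $(1-o(1))\ln N$ \cite{weng}. These results concern the function that the network computes. Our hard instances compute a function with a single kink, whose true radius is evident. All of the difficulty comes from the relaxation.

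\paragraph{Anomalies of relaxations}
That zonotope relaxations need not preserve inclusion is folklore, and we do not claim this observation. Lyu et al.\ \cite{lyu} explain when linear bounds are looser than IBP. Mao et al.\ \cite{mao} obtain arbitrarily large errors on a fixed input set, even for multi-neuron relaxations. Besides \cite{tang}, the closest work is that of Jovanovi\'c et al.\ \cite{jovanovic}, who study continuity and algebraic degree of the bounds as functions of the weights. We know of no earlier result on which error curves are possible, on the complexity of the certified radius, or on the cost of monotonicity.

\paragraph{Borrowed techniques}
We use differences of duplicated neurons and degree counting as in \cite{jovanovic}, layer-wise partitions as in \cite{bartlett}, and sawtooth maps as in \cite{telgarsky}. Storing a value together with its complement is the dual-rail encoding of monotone circuits \cite{goldschlager}. The adversary in Proposition~\ref{prop:repair} is the classical one for linear equations \cite{nemirovsky}.

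\paragraph{Our contribution}
We show that the error can follow any prescribed curve, on a network that is identically zero (Proposition~\ref{prop:universal}). We then bound, from both sides and in terms of the schedule, the number of intervals of certified radii and the complexity of finding the largest one (Propositions~\ref{prop:count} and~\ref{prop:hard}, Table~\ref{tab:summary}). Finally, we prove an unconditional and tight lower bound for every monotone improvement of Fast-Lin (Proposition~\ref{prop:repair}).

\begin{table}[t]
\caption{Worst-case behavior under the parallelogram relaxation, for large depth $m$ and $N\gg m^2$ neurons}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
Schedule & Intervals of certified radii & Largest certified radius\\
\midrule
IBP & $1$ & bisection\\
CROWN-IBP & $N^{O(1)}$ & polynomial time\\
One call, at layer 2 & $N^{\Theta(m)}$ & NP-hard within $2^N$\\
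Fast-Lin & $N^{\Omega(m)}$, at most $N^{O(m^2)}$ & NP-hard within $2^N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
\paragraph{Networks}
We write $[t]_+=\max(t,0)$, $y^0=x$, $z^\ell=W^\ell y^{\ell-1}+b^\ell$, $y^\ell=[z^\ell]_+$ and $f=z^m$. The width is the size of the largest layer, and $N$ counts all inputs and neurons. For rational data, $|f|$ is the bit size of the network together with the test point.

\paragraph{Error and certified radius}
A box is a product of closed bounded intervals. The approximation error and the certified set are
\[
\err(\epsilon):=\min_{\|x-x_0\|_\infty\le\epsilon}f(x)-\LB(\epsilon),
\qquad
\mathcal{C}:=\{\epsilon>0:\LB(\epsilon)>0\}.
\]
The certified radius is $\sup\mathcal{C}$, or $0$ if $\mathcal{C}$ is empty. All arithmetic is exact.

\section{IBP-Lin: Windows, calls and tails}
We restate the algorithm of \cite{tang} in a form convenient for calculation. Layer by layer, it assigns an interval to each pre-activation. The box of $y^\ell$ is the image of these intervals under $[\cdot]_+$, and the box of $y^0$ is the input box.

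\begin{defn}[Parallelogram relaxation]
A neuron $y=[z]_+$ with assigned interval $[-v,u]$ is replaced by $y=\lambda z+e$, where $e\in[0,h]$ is a new variable and
\[
(\lambda,h)=
\begin{cases}
(1,0) & \text{if } v\le0 \quad\text{(active)},\\
(0,0) & \text{if } u\le0<v \quad\text{(inactive)},\\
\left(\frac{u}{u+v},\frac{uv}{u+v}\right) & \text{if } u,v>0 \quad\text{(unstable)}.
\end{cases}
\]
\end{defn}

\begin{defn}[LinApprox with window $j$]
Let $G$ be an affine form in $y^{\ell-1}$ and let $1\le j\le\ell$. Substitute the relaxations of layers $\ell-1,\dots,\ell-j+1$ into $G$ and collect terms. Then $I_j(G)$ is the range of the result when $y^{\ell-j}$ varies over its box and each new variable over its interval. For $j=1$ nothing is substituted, and $I_1$ is the IBP step.
\end{defn}

\begin{defn}[Method and tail]
A schedule is an integer vector $s$ with $0\le s_\ell\le\ell$ for $\ell=1,\dots,m$. Layer $\ell$ \textbf{makes a call} if $s_\ell\ge2$. A pre-activation $G$ of layer $\ell$ is assigned $I_1(G)\cap I_{s_\ell}(G)$ if the layer makes a call, and $I_1(G)$ otherwise. A \textbf{method} is this procedure, or its variant that assigns $I_{s_\ell}(G)$ at calls without intersecting. The lower end of the output interval is $\LB$. If the first call is at layer $\ell_0$, the \textbf{tail} of the method is $k:=m-\ell_0+1$.
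\end{defn}

Every method is sound: assigned intervals contain the true values, because each parallelogram contains the graph of ReLU over its interval.

\paragraph{Relation to existing algorithms}
IBP makes no call. The CROWN-IBP schedule has one call, $s_m=m$, so its tail is $1$. Fast-Lin has $s_\ell=\ell$, no intersection, and tail $m-1$. Our results hold with or without intersection. They concern the parallelogram relaxation, as does the analysis in \cite{tang}; we make no claim about CROWN's adaptive slopes.

\section{Main result}
Consider $f(x)=2[x+1]_+-[1.1x+11]_++9.95$ at $x_0=0$. For $1\le\epsilon\le10$, a call at the output gives
\[
\LB(\epsilon)=1/\epsilon+\epsilon/10-1.05 .
\]
The radii $1$ and $10$ are certified, but $2$ is not. With more inputs, two neurons can produce any finite pattern of failures.

\begin{proposition}[Two neurons can fail on any intervals]
\label{prop:two}
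Let $0<a_1<b_1<\dots<a_q<b_q<R$. There is a two-layer network with $q+1$ inputs, two hidden neurons and only one negative weight such that, at $x_0=0$ and with $s_2=2$,
\[
(0,R]\setminus\mathcal{C}=[a_1,b_1]\cup\dots\cup[a_q,b_q].
\]
\end{proposition}

For IBP-Lin the negative weight is necessary, since IBP is exact when all weights are non-negative.

\subsection{Approximation error under different schedules}
In Proposition~\ref{prop:two} each interval costs one input. When the tail is longer, the error can carry out a computation.

\begin{proposition}[The error can simulate any network]
\label{prop:universal}
Let $\phi:\mathbb{R}\to\mathbb{R}$ be a ReLU network with rational parameters, $L$ layers and width $w$. Let $R\ge2$ be an integer and let $\eta\in(0,1)$ be rational. For every method with tail $k\ge6L$ there is an $m$-layer network $f$, with one input and width at most $12w+2$, such that $f\equiv0$ and, at $x_0=0$,
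\[
\big|\,\err(\epsilon)-|\phi(\epsilon)|\,\big|\le\eta
\qquad\text{for all }\epsilon\in[1,R].
\]
It can be constructed in time polynomial in $m$ and the bit sizes of $\phi$, $R$ and $\eta$.
\end{proposition}

Take $L=2$. Once $k\ge12$, error curves are uniformly dense among all continuous non-negative functions on $[1,R]$. Thus the growth suggested by \cite[Proposition 3.2]{tang} has no counterpart for general networks at a fixed test point.

The idea is to store numbers in the lengths of spurious intervals. IBP can only add, scale and clip these lengths, so each of them grows with $\epsilon$. A call can also subtract them, because the slope $\lambda$ depends on the midpoint of an interval. A single subtraction provides the complement of $\epsilon$, and from then on monotone operations suffice. This is why the position of the first call matters.

\begin{proposition}[Number of intervals of certified radii]
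\label{prop:count}
Consider a method with $c\ge1$ calls and tail $k$.
\begin{enumerate}
\item For every network and test point, $\mathcal{C}$ is a union of $N^{O(ck)}$ intervals. For rational data, their endpoints can be computed exactly, as algebraic numbers, in time $|f|^{O(ck)}$.
\item If $k\ge12$, then for every $w\ge2$ there is a network of width at most $12w+2$, computing the constant $1/2$, for which $\mathcal{C}$ has at least $\frac12w^{\lfloor k/6\rfloor-1}$ connected components at $x_0=0$.
\end{enumerate}
\end{proposition}

For $w\ge m$ the lower bound is $N^{\Omega(k)}$. With a bounded number of calls, the worst case is therefore $N^{\Theta(k)}$, whatever the total depth and the windows. For Fast-Lin we leave open where the exponent lies between $m$ and $m^2$.

\begin{proposition}[Hardness of the certified radius]
\label{prop:hard}
Consider the problem of distinguishing a certified radius of at most $1$ from one of at least $2^N$, on networks with one input.
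\begin{enumerate}
\item Fix $\gamma>0$ and a method for each depth $m$, computable in time polynomial in $m$, with tail $k\ge m^\gamma$ for all large $m$. Then the problem is NP-hard. This covers Fast-Lin and the schedule $(0,2,0,\dots,0)$.
\item Assume the Exponential Time Hypothesis \cite{eth}, that 3SAT on $n$ variables needs time $2^{\Omega(n)}$. There is $\gamma>0$ such that, for every fixed method with sufficiently large tail $k$, the problem cannot be solved in time $O(|f|^{\gamma k})$.
\end{enumerate}
\end{proposition}

Moving a single call from the last layer to the second thus turns a polynomial problem into an inapproximable one. A radius returned by bisection remains a valid certificate. But unless $\mathrm{P}=\mathrm{NP}$, no efficient search is guaranteed to come close to the best radius that the same method would accept. These are worst-case statements: the weights have polynomial bit length but very different magnitudes, and we assert nothing about trained networks.

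\subsection{The cost of restoring monotonicity}
Intersecting with IBP removes none of this behavior. One might hope that a better safeguard would.

\begin{defn}[Monotone repair]
A monotone repair of Fast-Lin is a rule that accepts or rejects pairs $(f,\mathcal{B})$, where $f$ has one hidden layer and $\mathcal{B}$ is a box, with three properties. It accepts only if $f>0$ on $\mathcal{B}$. It accepts whenever Fast-Lin gives $\LB>0$. If it accepts $(f,\mathcal{B})$, it accepts $(f,\mathcal{B}')$ for every box $\mathcal{B}'\subseteq\mathcal{B}$.
\end{defn}

The last property, which is stronger than monotonicity in the radius, says that splitting an input box never loses a certificate. A \emph{pass} is the product of a chosen vector with $W^1$, its entry-wise absolute value $|W^1|$, or one of their transposes. Fast-Lin uses two passes for the hidden intervals and one for back-substitution.

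\begin{proposition}[Every monotone repair solves linear programming]
\label{prop:repair}
\leavevmode
\begin{enumerate}
\item Let $d\ge2$. Suppose a deterministic algorithm computes a monotone repair, knows all data except $W^1$, and accesses $W^1$ through passes. On some network with $5d$ inputs and $4d$ hidden neurons it makes at least $(d-1)/2$ passes. Conversely, $4d$ passes suffice.
\item Some monotone repair is computable in polynomially many arithmetic operations and comparisons over the reals if and only if feasibility of linear inequalities is. The latter question is Smale's ninth problem \cite{smale}.
\end{enumerate}
\end{proposition}

The proof shows that enlarging the box can steer Fast-Lin to any choice of slopes. A monotone rule must honor all of the resulting certificates at once, which amounts to optimizing over the slopes.

\appendix

\section{Proof of Proposition~\ref{prop:two}}
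\begin{proof}
Let $\psi(\epsilon):=\max_i(a_i+b_i-\epsilon)/(a_ib_i)$, a maximum of secants of $1/\epsilon$. Then
\[
\frac1\epsilon-\psi(\epsilon)=\min_i\frac{(\epsilon-a_i)(\epsilon-b_i)}{a_ib_i\epsilon},
\]
which is non-positive exactly on $\bigcup_i[a_i,b_i]$. Since $\psi$ is convex and piecewise linear with at most $q-1$ kinks, on $[0,R]$ we can write
\[
\psi(\epsilon)=\psi_0+\sum_{i=0}^q\mu_i|\epsilon-\tau_i|,
\qquad \mu_i\ge0,\quad \tau_i\in[0,R],\quad \tau_0=0,\quad \tau_q=R.
\]
Increasing $\mu_0$ and $\mu_q$ by the same amount only changes $\psi_0$. We may therefore assume that $\theta:=1/\sum_i\mu_i\tau_i$ lies in $(0,a_1)$. Put $p_i:=\theta\mu_i\tau_i$, $g_i:=\theta^2\mu_i$ and $M:=R\|p+g\|_1$, so that $\|p\|_1=1$. Define
\[
f(x):=2[p^Tx+\theta]_+-[(p+g)^Tx+M]_++M-\theta-\theta^2\psi_0 .
\]

For $\theta<\epsilon\le R$, the second neuron is active and the first has $2\lambda=1+\theta/\epsilon$. The lower end of $I_2(f)$ is thus
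\[
\theta^2/\epsilon-\theta^2\psi_0-\|\theta p-\epsilon g\|_1=\theta^2\big(1/\epsilon-\psi(\epsilon)\big).
\]
The lower end of $I_1(f)$ is $-\epsilon(1+\|g\|_1)-\theta-\theta^2\psi_0$. It is smaller, because $\|\theta p-\epsilon g\|_1\le\theta+\epsilon\|g\|_1$. This proves the claim on $(\theta,R]$. For $\epsilon\le\theta$ both neurons are active, so $\LB(\epsilon)$ is the true minimum. By soundness it is at least $\LB(R)>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:universal}}
Throughout, $x_0=0$ and $\epsilon\in[1,R]$. No weight or bias will depend on $\epsilon$.

\paragraph{Carrier:}
Each hidden layer contains a carrier neuron. Its pre-activation is $x+R$ in layer $1$, and the output of the previous carrier afterwards. Write $\tilde x$ for the carrier's output minus $R$, and $\tilde x=x$ in layer $0$. By induction, every carrier is assigned $[R-\epsilon,R+\epsilon]$ and is active. So substitution turns the $\tilde x$ of one layer into that of the previous layer, and $\tilde x$ ranges over $[-\epsilon,\epsilon]$ in every window.

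\paragraph{Registers:}
A register with value $r=r(\epsilon)\ge0$ is a pair of neurons in one layer with pre-activations $S$ and $-S$, where $S$ vanishes identically as a function of $x$ and both neurons are assigned $[-r,r]$. Let $X$ be the sum of their outputs. Before substitution, $X$ ranges over $[0,2r]$. The two slopes are equal, so substitution cancels $S$ and leaves $X=e+e'$, which ranges over $[0,r]$. Hence, for registers $X_i$ in a common layer,
\begin{equation}
\label{eq:read}
I_j\Big(\gamma\tilde x+b+\sum_ia_iX_i\Big)=\gamma[-\epsilon,\epsilon]+b+\kappa_j\sum_ia_i[0,r_i],
\end{equation}
where $\kappa_1=2$ and $\kappa_j=1$ for $j\ge2$. The interval assigned to this form in the next layer is \eqref{eq:read} with $\kappa=1$ if that layer makes a call and $\kappa=2$ otherwise. Intersection changes nothing, since $I_j\subseteq I_1$ here.

\paragraph{Blocks:}
The block centered at $\ell$ consists of layers $\ell-1,\ell,\ell+1$. It reads registers in layer $\ell-2$, if there are any, and writes registers in layer $\ell+1$. Lemmas~\ref{lem:call} and~\ref{lem:nocall} below describe what it can write with and without a call at its center. The schedule at its other two layers is arbitrary.

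\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Choose an integer $H\ge R$, of polynomial bit length, that bounds the absolute values of all pre-activations of $\phi$ on $[1,R]$. Let $C:=2H$. For $|q|\le H$ we have $[q]_+=(|q|+|q+H|-H)/2$. So there are affine maps $A^j$ with
\[
t^0=\epsilon,\qquad t^j=|A^j(t^{j-1})|\quad(1\le j\le L),\qquad t^L=|\phi(\epsilon)|,
\]
where each $t^j$ has at most $2w$ entries, all in $[0,C]$. We say that a layer \emph{stores} $t$ if it has registers approximating every $t_i$ and every $C-t_i$. We first describe the construction and then bound its errors.

\paragraph{Construction:}
The block centered at the first call $\ell_0$ stores $t^0$, by Lemma~\ref{lem:call} with $p=\epsilon$ and $p=C-\epsilon$.

Suppose $t$ is stored, and let $q$ be an affine function of $t$ with $|q|\le C$. If the center of the next block makes no call, that block can write both $|q|$ and $C-|q|$. Indeed, rewrite each term $at_i$ of $\pm q$ with $a<0$ as $|a|(C-t_i)+aC$. This gives forms $p^\pm$ with non-negative coefficients on the registers, and Lemma~\ref{lem:nocall} applies. If the center makes a call, Lemma~\ref{lem:call} writes $|q|$. It also writes $C-|q|$, provided a register for $|q|$ is already available.

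Two consecutive blocks of any kinds therefore lead from a stored $t^{j-1}$ to a stored $t^j$. The first writes $t^{j-1}$, $C-t^{j-1}$ and $t^j$, all of which are absolute values of affine functions of $t^{j-1}$. The second writes $t^j$ and $C-t^j$. For $j=L$ only the first is needed.

This makes $2L$ blocks, and the register for $t^L$ lies in layer $\ell_0+6L-2\le m-1$. A block writes at most $6w$ registers, each using two neurons per layer. With the carrier and the shared neuron of Lemma~\ref{lem:nocall}, the width is at most $12w+2$.

\paragraph{Errors:}
Let the integer $K\ge1$ bound the sum of the absolute values of the coefficients, constant included, of every form $p,p^\pm$ used above. Put
\[
B:=4K(C+1),\qquad \delta:=\frac{\eta}{10B^2(2K)^{2L}} .
\]
Suppose the registers read by a block are within $\theta\le1$ of their targets. Their values are then at most $C+1$, so the hypotheses of both lemmas hold, with $\theta'=K\theta$ in Lemma~\ref{lem:nocall}. The registers written are within $2K\theta+10\delta B^2$ of their targets. By induction, all errors are at most $10\delta B^2(2K)^{2L}=\eta<1$. All parameters have polynomial bit length and are computable in polynomial time.

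\paragraph{Output:}
Let $X$ be the final register and $r$ its value. Pass $X$ through the remaining hidden layers by a chain of single neurons with weight $1$ and bias $0$. Call the result $X'$, with $X'=X$ if no layer remains. By induction along the chain, every window gives $[0,r]$ or $[0,2r]$, so each neuron of the chain is active. Which of the two intervals is assigned depends only on the method. In particular, at layer $m$ the form $X'$ is assigned $[0,\kappa r]$ for a known $\kappa\in\{1,2\}$. Set $f:=-X'/\kappa$. Then $f\equiv0$ and $\LB(\epsilon)=-r$, so $\err(\epsilon)=r$ is within $\eta$ of $|\phi(\epsilon)|$.
\end{proof}

\begin{lemma}[Writing a register]
\label{lem:write}
Let $F$ be a form in $y^{\ell-1}$ that is assigned $[-v,u]$ at layer $\ell$, with $v>0$. Using two neurons in layer $\ell$, one obtains a register in layer $\ell+1$ with $|r-[u]_+|\le[u]_+^2/v$.
\end{lemma}
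\begin{proof}
Give both neurons the pre-activation $F$, and let $S$ be the difference of their outputs. If $u\le0$, both are inactive and $r=0$. Otherwise $I_1(\pm S)=[-u,u]$. For $j\ge2$ the terms $\lambda F$ cancel, and $I_j(\pm S)=[-h,h]$ with $h=u-u^2/(u+v)$. So $r$ equals $u$ or $h$.
\end{proof}

\begin{lemma}[Block with a call]
\label{lem:call}
Suppose layer $\ell$ makes a call. Let $p=b+a_0\epsilon+\sum_{i\ge1}a_ir_i$, where the $r_i$ are values of registers in layer $\ell-2$ and the coefficients have any signs. Suppose that $B\ge1$, that $B\ge|b|+|a_0|R+4\sum_{i\ge1}|a_i|r_i$, and that $0<\delta\le1/(4B^2)$. Then the block centered at $\ell$ can write a register with $\big|r-|p|\big|\le10\delta B^2$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the constant of layer $\ell-1$ in \eqref{eq:read}, and put
\[
G:=b+\frac2\kappa\sum_{i\ge1}a_iX_i,\qquad z:=\tilde x+\delta G,\qquad \mu:=b+\sum_{i\ge1}a_ir_i .
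\]
We have $|\mu|\le B$, and $|G|\le B$ in every window. By \eqref{eq:read}, the interval assigned to $z$ has midpoint $\delta\mu$ and half-length $\rho\in[\epsilon,\epsilon+\delta B]$. As $\delta B\le1/4$, it contains $[-3/4,3/4]$ and lies in $[-2R,2R]$.

Place $y=[z]_+$ and $y'=[z+2R]_+$ in layer $\ell-1$. The second neuron is active. The first is unstable, with $2\lambda-1=\delta\mu/\rho$ and $2h\ge3/4$. Define
\[
F:=(y'-2R-2y)/\delta-a_0\tilde x .
\]
Substituting layer $\ell-1$ gives
\[
F=-\Big(\frac\mu\rho+a_0\Big)\tilde x-\frac{\delta\mu}{\rho}\,G-\frac{2e}{\delta},\qquad e\in[0,h].
\]
These three terms involve disjoint sets of variables, also after any further substitution. The maximum of the first is $|\mu\epsilon/\rho+a_0\epsilon|$. This is within $\delta B^2$ of $|p|$, since $|\mu|(\rho-\epsilon)/\rho\le\delta B^2$. The second is at most $\delta B^2\le1/4$ in absolute value. The third ranges over $[-2h/\delta,0]$. Hence $I_{s_\ell}(F)=[-v,u]$ with
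\[
\big|u-|p|\big|\le2\delta B^2,\qquad u\le B+\tfrac12\le2B,\qquad v\ge\frac3{4\delta}-\frac14\ge\frac1{2\delta}.
\]
Taking $y=\tilde x=0$ shows that $I_1(F)\supseteq[-\frac3{4\delta},\frac3{4\delta}]$, and $\frac3{4\delta}\ge2B$. So intersection leaves $u$ unchanged and preserves $v\ge1/(2\delta)$. Lemma~\ref{lem:write} adds an error of at most $2\delta(2B)^2=8\delta B^2$.
\end{proof}

\begin{lemma}[Block without a call]
\label{lem:nocall}
Suppose layer $\ell$ makes no call. Let $p^\pm=b^\pm+\sum_ia_i^\pm r_i$ with all $a_i^\pm\ge0$, where the $r_i$ are values of registers in layer $\ell-2$. Suppose that $B\ge1$, $|p^\pm|\le B$ and $0<\delta\le1/(4B^2)$. Suppose also that $|q|\le C\le B$, $|p^+-q|\le\theta'$ and $|p^-+q|\le\theta'$. Then the block centered at $\ell$ can write registers within $2\theta'+8\delta B^2$ of $|q|$ and of $C-|q|$.
\end{lemma}
\begin{proof}
With $\kappa$ as before, the form $G^\pm:=b^\pm+\kappa^{-1}\sum_ia_i^\pm X_i$ is assigned $[b^\pm,p^\pm]$ at layer $\ell-1$. Let
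\begin{align*}
F&:=[G^+]_++[G^-]_+-[\tilde x]_+/\delta,\\
F'&:=C-[-G^+]_+-[-G^-]_+-[\tilde x]_+/\delta,
\end{align*}
where each bracket is a neuron of layer $\ell-1$. The neuron $[\tilde x]_+$ has box $[0,\epsilon]$ and is shared by the whole block. The upper ends of $I_1(F)$ and $I_1(F')$ are
\[
[p^+]_++[p^-]_+\qquad\text{and}\qquad C-[-p^+]_+-[-p^-]_+ .
\]
They are at most $2B$, and within $2\theta'$ of the non-negative numbers $|q|$ and $C-|q|$. Both lower ends are at most $2B-1/\delta\le-1/(2\delta)$. Apply Lemma~\ref{lem:write}.
\end{proof}

\section{Proof of Proposition~\ref{prop:count}}
\begin{proof}
\textbf{Proof of first statement:}
We maintain a partition of $(0,\infty)$ into cells, each a point or an open interval, with the following invariant. On each cell, all bounds computed so far are ratios of polynomials in $\epsilon$ of degree at most $D$, with a common non-vanishing denominator $Q$, and each pre-activation bound has constant sign. Identically zero polynomials are ignored when we cut at roots.

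Before the first call, all bounds are IBP bounds. They are monotone in $\epsilon$, so at most two cuts per bound fix its sign. Once the signs are fixed, all bounds are affine. The invariant thus holds with $D=1$ and $O(N)$ cells, which can be found layer by layer.

At a later layer without a call, the new bounds are affine combinations of old ones on each cell. So $D$ is unchanged, and we cut at the roots of at most $2N$ numerators.

At a layer with a call, an unstable neuron with $u=P_u/Q$ and $v=P_v/Q$ has $\lambda=P_u/(P_u+P_v)$ and $h=\lambda v$. After substitution, the constant term and all coefficients are multilinear in the slopes. Moreover, the coefficient of a neuron's variable $e$ involves only slopes of later layers. Take $Q\prod(P_u+P_v)$, with the product over unstable neurons, as the new denominator. Then the old bounds, the constant terms, the coefficients, and the product of each coefficient with an endpoint of its variable all have degree at most $(N+1)D$. We cut three times: at the roots of the at most $N^2$ coefficients, then where an endpoint of $I_{s_\ell}$ meets the corresponding endpoint of $I_1$, and then at the roots of the new bounds. This restores the invariant.

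Thus $D\le(N+1)^c$ throughout, and each of the last $k$ layers multiplies the number of cells by $N^{O(c)}$. The set $\mathcal{C}$ is a union of final cells. For rational data, all polynomials have coefficients of bit length $|f|^{O(c)}$. Real roots of rational polynomials can be isolated and compared, and signs evaluated at them, in time polynomial in degree and bit length \cite[Chapter 10]{bpr}. This gives the running time.

\paragraph{Proof of second statement:}
Let $T_w:[0,1]\to[0,1]$ interpolate linearly the values $T_w(i/w)=i\bmod2$. It is computed by one hidden layer of $w$ neurons, and each of its $w$ pieces maps onto $[0,1]$. Put $L=\lfloor k/6\rfloor$, and let $\phi(\epsilon)$ be the $(L-1)$-fold iterate of $T_w$ at $\epsilon-1$. This network has $L$ layers and takes the values $0$ and $1$ alternately at $w^{L-1}+1$ points of $[1,2]$. Apply Proposition~\ref{prop:universal} with $R=2$ and $\eta=1/4$, and add $1/2$ to the output bias. Then $\LB\ge1/4$ where $\phi=0$, and $\LB\le-1/4$ where $\phi=1$.
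\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Take a 3SAT formula with $n$ variables and $O(n^3)$ clauses. Split the variables into $g$ groups of size at most $\lceil n/g\rceil$, and let $J:=2^{\lceil n/g\rceil}$. For an integer $R\ge3$ define
\[
t_1:=[\epsilon-R+2]_+-[\epsilon-R+1]_+\in[0,1],\qquad t_{j+1}:=T_{2J}(t_j).
\]
Give each assignment $a$ of a group its own odd-numbered piece of $T_{2J}$. Let $\chi_a$ be the trapezoid function that equals $1$ on this piece and falls to $0$ at the midpoints of the adjacent pieces. At any point, at most one $\chi_a$ of a group is positive. The \emph{value} of a literal from group $j$ is the sum of $\chi_a(t_j)$ over the assignments $a$ that make it true. Set
\[
\phi(\epsilon):=\sum_{\text{clauses}}\big[\,1-\text{sum of the values of its literals}\,\big]_+ .
\]
Values are non-negative and can be carried forward by single neurons. So $\phi$ has $g+3$ layers and width $w=O(J+n^3)$.

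If the formula is satisfiable, choose $t_g,\dots,t_1$, in this order, in the pieces of a satisfying assignment. This is possible because every piece maps onto $[0,1]$. Then $\phi(\epsilon)=0$ at $\epsilon=R-2+t_1\in[R-2,R-1]$. If the formula is unsatisfiable, fix any $\epsilon$. In each group take the assignment with $\chi_a(t_j)>0$, or any assignment if there is none. Some clause is violated, and its literals all have value $0$. So $\phi\ge1$ everywhere.

Suppose $k\ge6(g+3)$. Let $f_0$ be the network of Proposition~\ref{prop:universal} for $\eta=1/4$, with lower bound $-r(\epsilon)$. Add to layer $m-1$ the neuron $y=[\tilde x-R+1]_+$, and set
\[
f:=\tfrac12+f_0-y,\qquad\text{so that}\qquad f(x)=\tfrac12-[x-R+1]_+ .
\]
There are three ranges of radii.
\begin{itemize}
\item For $1\le\epsilon\le R-1$, the new neuron is inactive and $\LB=\frac12-r$.
\item For $R-1<\epsilon\le R$, in every window $y$ and $f_0$ involve disjoint variables, and the range of $y$ contains its true value $0$ at $x=0$. So $\LB\le\frac12-r$.
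\item For $\epsilon>R$, soundness gives $\LB\le f(R)<0$.
\end{itemize}
The certified radius is therefore at least $R-2$ if the formula is satisfiable, and at most $1$ otherwise. Since $N\le N_0:=m(12w+3)+1$ regardless of $R$, we may take $R=2^{N_0}+2$. The reduction runs in time polynomial in $m$, $n$ and $J$.

For the first statement take $g=n$, so that $J=2$, and $m=\lceil(6n+18)^{1/\gamma}\rceil$. For the second, fix a method with $k\ge48$ and take $g=\lfloor k/6\rfloor-3\ge k/12$. The instance has size, and is built in time, $2^{O(n/k)}n^{O(1)}$, with absolute constants in the exponents. An $O(|f|^{\gamma k})$ algorithm would decide 3SAT in time $2^{O((\gamma+1/k)n)}n^{O(k)}$. For small $\gamma$ and large $k$ this contradicts the hypothesis.
\end{proof}

\section{Proof of Proposition~\ref{prop:repair}}
\begin{proof}
The triangle LP constrains each hidden neuron to the convex hull of the graph of ReLU over its interval. It accepts if no feasible point has non-positive output. These hulls contain the graphs, lie in the parallelograms, and shrink with the box. So the triangle LP is a monotone repair. Since $4d$ passes reveal all rows of $W^1$, this proves the upper bound in the first statement. It also proves the ``if'' direction of the second.

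\paragraph{Proof of first statement:}
Let $q=d-1$, and let $g_1,\dots,g_q$ be an orthonormal basis of $\vec1^{\perp}\subset\mathbb{R}^d$. For $\theta\in\{0,1\}$ put
\[
H_\theta:=5\,\vec1\vec1^{\,T}+\sum_{i<q}(g_i-g_{i+1})(g_i-g_{i+1})^T+\theta g_qg_q^T .
\]
The last two terms together have operator norm at most $5$, so the symmetric matrix $H_\theta$ has non-negative entries. The system $H_0x=g_1$ has no solution, since $\sum_ig_i$ lies in the kernel of $H_0$ and is not orthogonal to $g_1$. The system $H_1x=g_1$ has the solution $\sum_i(q+1-i)g_i$, which lies in $\mathcal{B}:=[-d^2,d^2]^d$.

Apply Lemma~\ref{lem:lp} to the $2d$ inequalities $H_\theta x\preceq g_1$ and $-H_\theta x\preceq-g_1$. The network has $5d$ inputs and $4d$ hidden neurons, and every monotone repair answers differently for $\theta=0$ and $\theta=1$. Because $H_\theta=H_\theta^T=|H_\theta|$, each pass can be answered from one product $H_\theta p$.

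An adversary fixes $g_1$ and chooses the rest of the basis during the run. Before the $i$-th product it has fixed $g_1,\dots,g_{2i-1}$. If $2i+1\le q$, it picks $g_{2i}$ so that $p$ lies in the span of $\vec1,g_1,\dots,g_{2i}$, and then picks any admissible $g_{2i+1}$. Now $H_\theta p$ depends neither on $\theta$ nor on later basis vectors. If the algorithm stops after at most $(q-1)/2$ passes, complete the basis arbitrarily. The run is then the same for both values of $\theta$, a contradiction. Hence at least $q/2$ passes are needed.

\paragraph{Proof of second statement:}
By Lemma~\ref{lem:lp}, a monotone repair decides feasibility of linear inequalities within a box. In particular, it decides whether $0\in\conv V$ for a finite set of vectors $V$. General feasibility, in standard form, asks whether $b\in\cone V$.

If $0\notin\conv V$, this is equivalent to $0\in\conv(V\cup\{-b\})$. Otherwise, try deleting the vectors one at a time to find an inclusion-minimal $V'\subseteq V$ with $0\in\conv V'$. All coefficients of this convex combination are positive, so $\cone V'$ is the linear span of $V'$. Pass to the quotient by this span, using Gaussian elimination, and repeat with the images of $b$ and $V\setminus V'$. The set shrinks in every round, so $O(|V|^2)$ uses of the repair and polynomially many further operations suffice.
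\end{proof}

\begin{lemma}[Enlarging the box selects any slopes]
\label{lem:lp}
Let $A$ have rows $A_1,\dots,A_n$, let $\mathcal{B}$ be a box, and let
\[
f(x,\xi,\zeta):=\sum_{j=1}^n\Big([A_jx-b_j+\xi_j-\zeta_j]_++[\zeta_j]_+\Big).
\]
Every monotone repair accepts $(f,\mathcal{B}\times[0,1]^{2n})$ if and only if no $x\in\mathcal{B}$ satisfies the entry-wise inequalities $Ax\preceq b$.
\end{lemma}
\begin{proof}
A solution $x$ gives $f(x,0,0)=0$, so the repair rejects. If there is none, then by compactness and the minimax theorem,
\[
0<\min_{x\in\mathcal{B}}\sum_j[A_jx-b_j]_+=\max_{\lambda\in[0,1]^n}\ \min_{x\in\mathcal{B}}\lambda^T(Ax-b).
\]
By continuity, some $\lambda\in(0,1)^n$ has a positive inner minimum. Let $[-v_j,u_j]$ be the range of $A_jx-b_j$ on $\mathcal{B}$. For large $M$, the box
\[
x\in\mathcal{B},\qquad \xi_j\in[0,\lambda_jM-u_j],\qquad \zeta_j\in[0,(1-\lambda_j)M-v_j]
\]
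contains $\mathcal{B}\times[0,1]^{2n}$. On it, the first neuron of the $j$-th summand is assigned $[-(1-\lambda_j)M,\lambda_jM]$ and so has slope $\lambda_j$. The second is active. Fast-Lin therefore returns
\[
\min\Big(\lambda^T(Ax-b)+\lambda^T\xi+(\vec1-\lambda)^T\zeta\Big)=\min_{x\in\mathcal{B}}\lambda^T(Ax-b)>0 .
\]
The repair accepts the larger box, and hence the smaller one.
\end{proof}

\end{document}
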